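\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{Exact parameter conditions and rates of metastability for the generalized
viscosity approximation method in CAT(0) spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Within a class of step sizes containing all sequences comparable to the classical ones, we determine
exactly when the generalized viscosity approximation method converges for every resolvent-like family
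of nonexpansive mappings in every complete CAT(0) space. The answer is a cancellation condition for
exponential sums over short intervals. It takes one form when the resolvent parameters converge, and a
stronger form when they only vary slowly. In both cases we compute uniform rates of metastability with
polynomially many calls of the counterfunction. Outside this class, we construct step sizes for which
the Halpern iteration converges in every Hilbert space but diverges in a CAT(0) space.
\end{abstract}

\section{Introduction}

Let $C$ be a nonempty closed convex subset of a complete CAT(0) space $X$, let $f:C\to C$ be an
$r$-contraction, $r\in[0,1)$, and let $T_n:C\to C$, $n\in\N$, be nonexpansive mappings whose set $F$ of
common fixed points is nonempty. Given step sizes $\alpha_n\in[0,1]$, the generalized Viscosity
Approximation Method (genVAM) of Firmino and Leu\c stean \cite{FL} is the iteration
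\begin{equation}\label{genVAM}
x_0\in C,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nx_n.
\end{equation}
The mappings are linked by the resolvent-like condition of Leu\c stean, Nicolae and Sipo\c s
\cite{LNS}: for a sequence $(\lambda_n)$ of positive reals,
\begin{equation}\label{Res}
d(T_ny,T_my)\le\left|1-\frac{\lambda_m}{\lambda_n}\right|d(y,T_ny)\qquad(y\in C,\ m,n\in\N).
\end{equation}
The main results of \cite{FL}, Theorems 5.4 and 5.6, give a rate of metastability and strong
convergence when
\begin{equation}\label{FLhyp}
\alpha_n\to0,\qquad \sum_{n=0}^\infty\alpha_n=\infty,\qquad
\frac{|\alpha_{n+1}-\alpha_n|}{\alpha_n^2}\to0,\qquad \lambda_n\to\lambda\in(0,\infty).
\end{equation}
The third condition excludes $\alpha_n=1/(n+1)$. (Their rate also covers step sizes decreasing to a
positive limit. Then $\lim x_n$ need not belong to $F$, and we leave this case aside.)

For constant $f$ and $T_n=T$, \eqref{genVAM} is Halpern's iteration, for which the first two conditions
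in \eqref{FLhyp} are necessary \cite{Hal}. In this case the third can be replaced by
$\sum|\alpha_{n+1}-\alpha_n|<\infty$, as shown by Wittmann \cite{Wit}, or by
$\alpha_{n+1}/\alpha_n\to1$, as shown by Xu \cite{Xu}; Suzuki \cite{Suz09} compares conditions of this
kind. The CAT(0) versions are due to Saejung \cite{Sae}, with rates by Kohlenbach and Leu\c stean
\cite{KL}; see \cite{DL} for a recent development of their method. For general sequences $(T_n)$, the
results of \cite{AKTT,Sae} assume that the distances between consecutive mappings are summable. For
the jointly $(P_2)$ families studied by Sipo\c s \cite{Sip} no regularity of the parameters is needed,
but this relies on a firm nonexpansiveness that \eqref{Res} does not provide.

We replace the third condition in \eqref{FLhyp} by one that is necessary and sufficient among
\emph{dominated} step sizes, and we weaken the fourth. Dominated sequences include all those within
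constant factors of a sequence admitted by \cite{FL,Wit,Xu}. Let $(\alpha_n)$ be dominated, with
$\sum\alpha_n=\infty$. Theorem \ref{thm-exact} states that, over all complete CAT(0) spaces and all
families satisfying \eqref{Res},
\begin{enumerate}
\item genVAM converges whenever $\lambda_n\to\lambda\in(0,\infty)$ if and only if (E1) holds;
\item genVAM converges whenever $\lambda_{n+1}/\lambda_n\to1$ and $\inf_n\lambda_n>0$ if and only if
(E2) holds.
\end{enumerate}
The conditions (E1) and (E2), stated in Subsection \ref{sec-hyp}, ask for cancellation, on average
over $n$, in the sums $\sum_{h<H}\alpha_{n+h}e^{\ii h\theta}$. In (E2) the frequency $\theta$ may depend
on $n$. The step sizes of \cite{FL,Wit,Xu} satisfy (E2), and so do irregular ones such as
$\alpha_n=(2+\cos n^2)/(3n+3)$.

In Section \ref{sec-mean} we show that suitable weighted barycenters of the iterates are approximate
fixed points. This takes the place of the usual estimate of $d(x_n,x_{n+1})$. In the absence of a
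spectral theorem, exponential sums enter through the variance of a random sample of iterates, a real
function that is almost monotone in time. In Section \ref{sec-meta} we compute rates of metastability
(Theorem \ref{thm-meta}), deduce strong convergence, and prove necessity. Section \ref{sec-dom} shows
that domination cannot be omitted, and that Hilbert spaces and CAT(0) spaces admit different step
sizes even for a single mapping. We do not characterize the admissible step sizes that are not
dominated.

Several ideas are borrowed. Averages of orbits as approximate fixed points go back to Baillon
\cite{Bai}. Lemma \ref{lem-sample} is the stability argument of Bousquet and Elisseeff \cite{BE}; see
Escande \cite{Esc} for stability of barycenters. Proposition \ref{prop-bar} is modelled on the classical
fact that powers of a weakly mixing system are ergodic. Conditions of the form (E1), (E2) occur in the
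work of Matom\"aki, Radziwi{\l}{\l} and Tao on multiplicative functions \cite{MRT15,MRT20}. Proposition
\ref{prop-search} is a multiscale version of Kohlenbach's analysis of Browder's theorem \cite{Koh}. The
comparison of a viscosity iteration with a Halpern iteration is due to Suzuki \cite{Suz07} and was made
quantitative by Kohlenbach and Pinto \cite{KP}. The construction in Section \ref{sec-dom} is inspired
by Banaszczyk's exotic groups \cite{Ban}.

We write $\N^*=\N\setminus\{0\}$ and $[m;n]=\{m,\dots,n\}$; an \emph{interval} of integers is a nonempty
set of this form. Sequences indexed by $\N$ are extended by zero to $\Z$. For $a:\Z\to\R$ we put
\[
a(I)=\sum_{n\in I}a(n),\qquad(\tau a)(n)=a(n-1),\qquad\Delta a=\tau a-a,
\]
and $\hat a(\theta)=\sum_na(n)e^{\ii n\theta}$ if $a$ has finite support. All probability measures have
finite support, $\langle W,\nu\rangle$ stands for $\sum_{\mathbf n}W(\mathbf n)\nu(\mathbf n)$, and sums
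over $h<H$ start at $h=0$.

\section{Preliminaries}

\subsection{CAT(0) spaces and barycenters}

The point of the geodesic from $x$ to $y$ at distance $t\,d(x,y)$ from $y$ is denoted by $tx+(1-t)y$.
We use the following standard inequalities \cite{Bac,BH,Stu}:
\begin{align}
d(tx+(1-t)y,tx'+(1-t)y')&\le td(x,x')+(1-t)d(y,y'),\label{conv}\\
d^2(p,tx+(1-t)y)&\le td^2(p,x)+(1-t)d^2(p,y)-t(1-t)d^2(x,y),\label{CN}\\
d^2(x,y')+d^2(x',y)-d^2(x,y)-d^2(x',y')&\le2d(x,x')d(y,y').\label{quad}
\end{align}
The set $F$ is closed and convex, and the metric projection $P_F$ is nonexpansive.

For the rest of this subsection let $\operatorname{diam}C\le1$, so that
\begin{equation}\label{lip}
|d^2(x,y)-d^2(x,y')|\le2d(y,y')\qquad(x,y,y'\in C).
\end{equation}
Fix a sequence $(z_n)$ in $C$. For a probability measure $\nu$ on $\N$, the function
$\phi_\nu(y)=\sum_n\nu(n)d^2(z_n,y)$ attains its minimum $V_\nu$ on $C$ at a unique point $b_\nu$, the
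barycenter, and \cite[Propositions 4.3, 4.4]{Stu}
\begin{equation}\label{var}
\phi_\nu(y)\ge V_\nu+d^2(y,b_\nu)\qquad(y\in C).
\end{equation}
For $q\in\N^*$ define the symmetric function
\begin{equation}\label{defW}
W:\N^q\to[0,1],\qquad W(n_1,\dots,n_q)=\min_{y\in C}\frac1q\sum_{l=1}^qd^2(z_{n_l},y).
\end{equation}

\begin{lemma}\label{lem-sample}
For every probability measure $\nu$ on $\N$,
$V_\nu-\frac2q\le\langle W,\nu^{\otimes q}\rangle\le V_\nu$.
\end{lemma}
\begin{proof}
For the upper bound take $y=b_\nu$ in \eqref{defW}. Let $n_1',n_1,\dots,n_q$ be independent with law
$\nu$, and let $b,b'$ be the minimizers in \eqref{defW} for $(n_1,n_2,\dots,n_q)$ and
$(n_1',n_2,\dots,n_q)$. Adding the inequalities \eqref{var} for the two empirical measures and using
\eqref{quad}, we get $2d^2(b,b')\le\frac2qd(z_{n_1},z_{n_1'})d(b,b')$. Hence $d(b,b')\le1/q$. By
symmetry, \eqref{lip} and the independence of $n_1$ and $b'$,
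\[
\langle W,\nu^{\otimes q}\rangle=\mathbb E\,d^2(z_{n_1},b)\ge\mathbb E\,d^2(z_{n_1},b')-\frac2q
=\mathbb E\,\phi_\nu(b')-\frac2q\ge V_\nu-\frac2q.\qedhere
\]
\end{proof}

\subsection{Quantitative notions and lemmas}

A \emph{rate of divergence} of $\sum\alpha_n$ is a mapping $\sigma:\N\to\N$ with
$\alpha([0;\sigma(n)])\ge n$ for all $n$. A \emph{rate of metastability} of $(x_n)$ is a mapping
$\Omega$ such that, for every $k\in\N$ and every counterfunction $g:\N\to\N$,
\[
\exists N\le\Omega(k,g)\ \forall m,n\in[N;N+g(N)]\ \left(d(x_m,x_n)\le\frac1{k+1}\right).
\]
We need a variant of Xu's lemma \cite{Xu} in which only sums of the errors are controlled.

\begin{lemma}\label{lem-rec}
Let $m<n$ and $\gamma,\gamma'\ge0$. Assume that $s_j,a_j\in[0,1]$ and $\epsilon_j\in\R$ satisfy
$s_{j+1}\le(1-a_j)s_j+\epsilon_j$ for $j\in[m;n-1]$, and that $\epsilon(I)\le\gamma+\gamma'a(I)$ for all
intervals $I\subseteq[m;n-1]$. Then
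\[s_n\le e^{-a([m;n-1])}+\gamma+\gamma'.\]
\end{lemma}
\begin{proof}
Put $P_j=\prod_{l=j+1}^{n-1}(1-a_l)$. Then $s_n\le e^{-a([m;n-1])}+\sum_{j=m}^{n-1}\epsilon_jP_j$ and
$\sum_ja_jP_j\le1$. Since $0\le P_m\le\dots\le P_{n-1}=1$, the sum $\sum_j(\epsilon_j-\gamma'a_j)P_j$ is
a convex combination of the numbers $(\epsilon-\gamma'a)([l;n-1])$, $l\in[m;n-1]$. So it is at most
$\gamma$.
\end{proof}

For $a:\Z\to\R$, $H\in\N^*$, $n\in\Z$ and $\theta\in\R$ define
\[
S_H(a;n,\theta)=\frac{|1-e^{\ii\theta}|}{H}\left|\sum_{h<H}a(n+h)e^{\ii h\theta}\right|.
\]
Thus $HS_H(a;n,\cdot)$ is the modulus of the Fourier transform of $\Delta(a\one_{[n;n+H-1]})$.

\begin{lemma}\label{lem-fourier}
Let $\mu$ be a probability measure on $\Z$ with $\sum_{n\in\Z}S_H(\mu;n,\theta)\le\eta$ for all
$\theta$. Then, for every $\psi:[0;H-1]\to\R$,
\[
\Big\|\frac1H\sum_{h<H}\psi(h)\,\tau^h\Delta\mu\Big\|_1\le2\sqrt\eta\,\|\psi\|_\infty.
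\]
\end{lemma}
\begin{proof}
We may assume $\|\psi\|_\infty\le1$. Put $\mu_n=\mu\one_{[n;n+H-1]}$, $M_n=\|\mu_n\|_1$ and
$v_n=\psi*\Delta\mu_n$, and sum only over those $n$ with $M_n>0$. Then $\sum_n\mu_n=H\mu$ and
$\sum_nM_n=H$. By Parseval's identity and $|\hat\mu_n|\le M_n$,
\[
\sum_n\frac{\|v_n\|_2^2}{M_n}\le\int_0^{2\pi}|\hat\psi(\theta)|^2\,|1-e^{\ii\theta}|^2
\sum_n|\hat\mu_n(\theta)|\,\frac{d\theta}{2\pi}\le2H\eta\|\psi\|_2^2\le2H^2\eta.
\]
Each $v_n$ is supported on at most $2H$ points. Applying the Cauchy--Schwarz inequality twice, the norm
to be estimated is at most
\[
\frac1{H^2}\sum_n\|v_n\|_1\le\frac{\sqrt{2H}}{H^2}\sum_n\|v_n\|_2
\le\frac{\sqrt{2H}}{H^2}\cdot\sqrt H\cdot\sqrt{2H^2\eta}=2\sqrt\eta.\qedhere
\]
\end{proof}

\section{genVAM in CAT(0) spaces}\label{sec-genVAM}

Let $X,C,f,(T_n),(\lambda_n),(x_n)$ be as in \eqref{genVAM} and \eqref{Res}. Choose $z\in F$ and
$K_z\in\N^*$ with
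\begin{equation}\label{Kz}
K_z\ge\max\left\{d(x_0,z),\frac{d(f(z),z)}{1-r}\right\}.
\end{equation}
The closed convex set $\{y\in C\mid d(y,z)\le K_z\}$ contains $x_0$ and is invariant under $f$ and all
$T_n$. By \emph{normalizing} we mean replacing $C$ by this set and $d$ by $d/(2K_z)$. From here up to
and including Proposition \ref{prop-trap} we assume that this has been done, so that
$\operatorname{diam}C\le1$.

\subsection{Consequences of the resolvent-like condition}

Since $1+|1-t|\le\max\{2,t\}$ for $t>0$, \eqref{Res} gives
\begin{equation}\label{Res2}
d(T_ny,T_my)\le\left|1-\frac{\lambda_m}{\lambda_n}\right|,\qquad
d(y,T_my)\le\max\left\{2,\frac{\lambda_m}{\lambda_n}\right\}d(y,T_ny).
\end{equation}
In particular, $F$ is the fixed point set of $T_0$. For $\delta>0$ we put
\[F_\delta=\{y\in C\mid d(y,T_0y)\le\delta\}.\]

\subsection{Quantitative hypotheses on the parameters}\label{sec-hyp}

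A \emph{window} is an interval $I\subseteq\N$ with $\alpha(I)=\sum_{n\in I}\alpha_n\le2$. We write
$I\ge N$ for $\min I\ge N$. Cutting whenever the accumulated sum reaches $1$, we can split any interval
$I$ into at most $1+\alpha(I)$ windows. In the following hypotheses $\eta$ ranges over $(0,1]$, the
moduli $\sigma_2,\sigma_3,\chi$ take values in $\N$, and $H(\eta)\in\N^*$.
\begin{itemize}
\item[(A)] $\sum\alpha_n=\infty$, with rate of divergence $\sigma_1$.
\item[(D)] There are reals $\beta_n\ge\alpha_n$ and $K\ge2$ such that $\beta(I)\le K$ for all windows
$I$, and $v(I)\le\eta$ for all windows $I\ge\sigma_2(\eta)$. Here
\[
v([a;b])=\|\Delta(\beta\one_{[a;b]})\|_1=\beta_a+\sum_{n=a}^{b-1}|\beta_{n+1}-\beta_n|+\beta_b.
\]
\item[(E1)] $\displaystyle\sup_\theta\sum_{n\in I}S_{H(\eta)}(\alpha;n,\theta)\le\eta$ for all windows
$I\ge\sigma_3(\eta)$.
\item[(E2)] $\displaystyle\sum_{n\in I}\sup_\theta S_{H(\eta)}(\alpha;n,\theta)\le\eta$ for all windows
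$I\ge\sigma_3(\eta)$.
\item[(L1)] $\Lambda\ge\max\{2,\sup_n\lambda_0/\lambda_n\}$ is finite, and
$|1-\lambda_m/\lambda_n|\le\eta$ for all $m,n\ge\chi(\eta)$.
\item[(L2)] $\Lambda\ge\max\{2,\sup_n\lambda_0/\lambda_n\}$ is finite, and
$|1-\lambda_{n+1}/\lambda_n|\le\eta$ for all $n\ge\chi(\eta)$.
\end{itemize}
In qualitative statements, a hypothesis is said to hold if it holds with some constants and moduli. So
(L1) means that $\lambda_n\to\lambda\in(0,\infty)$, and (L2) means that $\inf_n\lambda_n>0$ and
$\lambda_{n+1}/\lambda_n\to1$. We call $(\alpha_n)$ \emph{dominated} if (D) holds. As
$v(I)\ge2\max_{n\in I}\beta_n$ and singletons are windows, (D) implies $\alpha_n\le\eta/2$ for
$n\ge\sigma_2(\eta)$.

\begin{lemma}\label{lem-classical}
\begin{enumerate}
\item If $\alpha_n\to0$ and $|\alpha_{n+1}-\alpha_n|\le o(\alpha_n)+\epsilon_n$, where $\epsilon_n\ge0$
and $\sum\epsilon_n<\infty$, then (D) holds with $\beta=\alpha$ and $K=2$.
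\item If (D) holds with $\beta=\alpha$, then (E2), and hence (E1), holds with
$H(\eta)=\lceil7/\eta\rceil$ and $\sigma_3(\eta)=\sigma_2(1/H(\eta))$.
\item If $(\gamma_n)$ is dominated and $c\gamma_n\le\alpha_n\le c'\gamma_n$ with $c,c'>0$, then
$(\alpha_n)$ is dominated.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item If $\alpha_n\le\eta$ and $|\alpha_{n+1}-\alpha_n|\le\eta\alpha_n+\epsilon_n$ on a window $I$, then
$v(I)\le4\eta+\epsilon(I)$.
\item Let $H=H(\eta)$ and let $I=[a;b]\ge\sigma_3(\eta)$ be a window. Then $I'=[b;b+H-1]$ satisfies
$\alpha(I')\le1$. Summing the inequality $HS_H(\alpha;n,\theta)\le v([n;n+H-1])$, we get
\[
\sum_{n\in I}\sup_\theta S_H(\alpha;n,\theta)\le\frac{\alpha(I)+\alpha(I\cup I')}H+v(I)+v(I')
\le\frac7H.
\]
\item A window for $\alpha$ splits into at most $1+2/c$ windows for $\gamma$, and $v$ is subadditive.
Multiply the majorant of $\gamma$ by $c'$.\qedhere
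\end{enumerate}
\end{proof}

In particular, \eqref{FLhyp} implies all six hypotheses.

\subsection{Auxiliary Browder points}

For $t\in(0,1]$ and $u\in C$, let $J_tu$ be the fixed point of the contraction
$y\mapsto tu+(1-t)T_0y$. Then $J_tu\in F_t$, and $J_t$ is nonexpansive by \eqref{conv}.

\begin{lemma}\label{lem-browder}
For all $u\in C$ and $b\in F_\delta$, \ $d^2(J_tu,b)+d^2(u,J_tu)\le d^2(u,b)+2\delta/t$.
\end{lemma}
\begin{proof}
Let $y=J_tu$. By \eqref{lip}, $d^2(T_0y,b)\le d^2(y,b)+2\delta$. Also
$d^2(u,y)\le(1-t)d^2(u,T_0y)$. So \eqref{CN} gives
$d^2(y,b)\le td^2(u,b)+(1-t)d^2(y,b)+2\delta-td^2(u,y)$. Rearrange and divide by $t$.
\end{proof}

From now on we use the constants
\begin{equation}\label{constants}
\kappa=\frac{1-r}2,\qquad\rho=1-\kappa,\qquad Q=3\left\lceil\frac{208}{\kappa^2}\right\rceil.
\end{equation}
The next result finds an approximate solution of $p=P_Ff(p)$.

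\begin{proposition}\label{prop-search}
Let $\ell\in\N^*$, $R=\rho^\ell$ and $c=\kappa^2R^2/8$. Let $t_0,\dots,t_{Q^\ell}\in(0,1]$ satisfy
$t_{i+1}\le ct_i$. Then there are $i<Q^\ell$, $u\in C$ and $p\in F_{t_{i+1}}$ such that, with
$\delta=ct_i$,
\begin{equation}\label{approxsol}
d(u,f(p))\le2R,\qquad d^2(u,p)\le d^2(u,F_\delta)+53R^2.
\end{equation}
\end{proposition}
\begin{proof}
Write $J_i$ for $J_{t_i}$, put $D_i(u)=d^2(u,J_iu)$, and let $y_i$ be the fixed point of the
contraction $J_i\circ f$. By Lemma \ref{lem-browder},
\begin{equation}\label{Jil}
d^2(J_iu,J_lu')+D_i(u)\le d^2(u,J_lu')+2c\qquad(i<l,\ u,u'\in C).
\end{equation}
In particular $D_i(u)\le D_l(u)+2c$ for $i\le l$.\\[1mm]
\textbf{Claim:} For every $j\in[0;\ell]$ there are $[a;b]\subseteq[0;Q^\ell]$ with $b-a=Q^{\ell-j}$ and
$u\in C$ such that
\[
d(u,f(y_i))\le\rho^j\quad(i\in[a;b]),\qquad D_b(u)-D_a(u)\le52\rho^{2j}.
\]
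\textbf{Proof of Claim:} For $j=0$ any $u$ will do. Assume the claim for some $j<\ell$ and put
$s=\rho^j$, so that $2c\le\kappa^2s^2/4$. Divide $[a;b]$ into $Q/3$ equal parts with common endpoints.
One of them, $[a';b']$, satisfies $D_{b'}(u)-D_{a'}(u)\le\kappa^2s^2/4$. For $a'\le i<l\le b'$,
\eqref{Jil} gives
\[
d^2(J_iu,J_lu)\le D_l(u)-D_i(u)+2c\le D_{b'}(u)-D_{a'}(u)+6c\le\kappa^2s^2.
\]
Put $u'=f(J_{a'}u)$. For $i\in[a';b']$ we have $d(J_iu,y_i)\le d(u,f(y_i))\le s$, hence
\[d(u',f(y_i))\le r(\kappa s+s)\le(r+\kappa)s=\rho s.\]
It follows that $d(u,u')\le2s$. Let $a''=a'+1$ and $b''=a''+Q^{\ell-j-1}$. Since
$b'-a'=3Q^{\ell-j-1}$, we have $a'<a''<b''<b'$. The points $y=J_{b'}u$ and $y'=J_{a''}u'$ satisfy
$d(y,y')\le\kappa s+2s\le3s$. Using \eqref{Jil}, \eqref{quad} and again \eqref{Jil}, we obtain
\begin{align*}
D_{b''}(u')-D_{a''}(u')&\le d^2(u',y)-d^2(u',y')+2c\le d^2(u,y)-d^2(u,y')+12s^2+2c\\
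&\le D_{b'}(u)-D_{a'}(u)+12s^2+4c\le13s^2\le52\rho^2s^2,
\end{align*}
as $\rho\ge1/2$. So $[a'';b'']$ and $u'$ satisfy the claim for $j+1$.\hfill$\blacksquare$

Take $j=\ell$, $i=a$ and $p=J_{i+1}u$. Then $d(u,f(p))\le R+d(y_{i+1},p)\le2R$. By Lemma
\ref{lem-browder}, $d^2(u,p)\le D_i(u)+52R^2\le d^2(u,F_\delta)+2c+52R^2$, and $2c\le R^2$.
\end{proof}

\section{Quantitative asymptotic regularity in the mean}\label{sec-mean}

For $u\in C$, consider the Halpern-type iteration
\begin{equation}\label{wn}
w_0=x_0,\qquad w_{n+1}=\alpha_nu+(1-\alpha_n)T_nw_n.
\end{equation}
We call $\Gamma:(0,1]\to\N$ a \emph{rate of mean regularity} if, for all $\delta\in(0,1]$, all $u\in C$
and all windows $I\ge\Gamma(\delta)$,
\begin{equation}\label{MR}
\max_{n\in I}\alpha_n\le\delta\qquad\text{and}\qquad
\sum_{n\in I}\alpha_n\big(d^2(u,F_\delta)-d^2(u,T_nw_n)\big)\le\delta.
\end{equation}
We compute such rates by means of the following estimate for barycenters of approximate orbits.

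\begin{proposition}\label{prop-bar}
Let $q,H\in\N^*$, $A\ge1$ and $\eta=(16A)^{-2q}$. Let $T:C\to C$ be nonexpansive and let
$(z_n)\subseteq C$ satisfy $d(z_{n+1},Tz_n)\le\eta/H$ for all $n\in\N$. Let $\mu$ be a probability measure
on $\N$ and $m\ge\mu$ a finitely supported function on $\N$ such that
\[
\|m\|_1\le A,\qquad H\|\Delta m\|_1\le\eta,\qquad\sup_\theta\sum_{n\in\Z}S_H(\mu;n,\theta)\le\eta.
\]
Then $d(b_\mu,Tb_\mu)\le6/\sqrt q$.
\end{proposition}
\begin{proof}
Put $\bar\mu=(\mu+\tau\mu)/2$ and $\mathcal M=\{\mu,\tau\mu,\bar\mu\}$. We show that these three
measures have almost the same variance. Let $W$ be given by \eqref{defW}, and let
$W_h(n_1,\dots,n_q)=W(n_1+h,\dots,n_q+h)$.\\[1mm]
\textbf{Step 1: $W$ is almost invariant.} If $y$ is the minimizer for $W(\mathbf n)$, then testing
$W_1(\mathbf n)$ with $Ty$ and using \eqref{lip} gives $W_1\le W+2\eta/H$. So for $h\in[0;H]$ we have
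$W_h\le W+2\eta$, and therefore $|W-W_h|\le W-W_h+4\eta$. The function $m_1=m+\tau m$ satisfies
$\|m_1\|_1\le2A$ and $\|m_1-\tau^hm_1\|_1\le2\eta$. Consequently,
\begin{equation}\label{inv}
\begin{split}
\langle|W-W_h|,m_1^{\otimes q}\rangle
&\le\langle W,m_1^{\otimes q}-(\tau^hm_1)^{\otimes q}\rangle+4\eta(2A)^q\\
&\le2\eta q(2A)^{q-1}+4\eta(2A)^q\le5q(2A)^q\eta.
\end{split}
\end{equation}
\textbf{Step 2: cancellation in one coordinate.} Let $\nu_2,\dots,\nu_q\in\mathcal M$ and put
$P_h=\tau^h\nu_2\otimes\dots\otimes\tau^h\nu_q$. Since $|\Delta\mu|\le m_1$ and $\nu_l\le m_1$, averaging
\eqref{inv} over $h<H$ yields
\[
|\langle W,\Delta\mu\otimes P_0\rangle|\le5q(2A)^q\eta+
\Big\|\frac1H\sum_{h<H}\tau^h\Delta\mu\otimes P_h\Big\|_1.
\]
The function $m_2=m+\sum_{h<H}|\tau^h\Delta m|$ majorizes $\tau^hm$ for all $h\in[0;H]$, and
$\|m_2\|_1\le2A$. Hence $0\le P_h\le m_2^{\otimes(q-1)}$ for $h<H$. Fix $\mathbf n'=(n_2,\dots,n_q)$,
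apply Lemma \ref{lem-fourier} with $\psi(h)=P_h(\mathbf n')$, and sum over $\mathbf n'$. This bounds the
last norm by $2\sqrt\eta(2A)^{q-1}$. Thus
\begin{equation}\label{onecoord}
|\langle W,\Delta\mu\otimes\nu_2\otimes\dots\otimes\nu_q\rangle|\le6q(2A)^q\sqrt\eta=6q\,8^{-q}.
\end{equation}
\textbf{Step 3: comparison of barycenters.} For $\nu,\nu'\in\mathcal M$, the difference $\nu-\nu'$ is
$\Delta\mu$ times a number in $[-1,1]$. Replace $\nu$ by $\nu'$ in $\nu^{\otimes q}$ one coordinate at a
time. The symmetry of $W$, \eqref{onecoord} and Lemma \ref{lem-sample} give
\[|V_\nu-V_{\nu'}|\le\omega:=\frac2q+6q^28^{-q}.\]
As $\eta\le8^{-q}$ and $4q^3\le8^q$, we have $\omega+2\eta\le4/q$. By \eqref{var},
\[
V_{\bar\mu}=\frac{\phi_\mu(b_{\bar\mu})+\phi_{\tau\mu}(b_{\bar\mu})}2
\ge\frac{V_\mu+V_{\tau\mu}}2+\frac14d^2(b_\mu,b_{\tau\mu}),
\]
so $d(b_\mu,b_{\tau\mu})\le2\sqrt\omega$. Furthermore, $\phi_{\tau\mu}(Tb_\mu)\le V_\mu+2\eta$ by
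\eqref{lip}, so \eqref{var} gives $d^2(Tb_\mu,b_{\tau\mu})\le\omega+2\eta$. Hence
$d(b_\mu,Tb_\mu)\le3\sqrt{4/q}$.
\end{proof}

\begin{theorem}\label{thm-mean}
Assume (D), and either (E1) and (L1), or (E2) and (L2). Then
\begin{equation}\label{Gamma}
\Gamma(\delta)=\max\{\sigma_2(\zeta),\sigma_3(\xi),\chi(\zeta)\}
\end{equation}
is a rate of mean regularity, where
\[
q=\left\lceil\frac{36\Lambda^2}{\delta^2}\right\rceil,\quad A=\frac{2K}\delta,\quad
\eta=(16A)^{-2q},\quad\xi=\frac{\delta\eta}6,\quad
L=\left\lceil\frac{4KH(\xi)}\xi\right\rceil,\quad\zeta=\frac\xi{6LH(\xi)}.
\]
\end{theorem}
\begin{proof}
Write $H=H(\xi)$ and let $I\ge\Gamma(\delta)$ be a window. Then $\alpha_n\le\zeta\le\delta$ on $I$. We
partition $I$ into intervals $B$, called blocks. Under (E1) and (L1), the only block is $I$. Under (E2)
and (L2), all blocks have $L$ elements, except that the last may be shorter. In both cases
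\begin{equation}\label{blocks}
\sum_B\sup_\theta\sum_{n\in B}S_H(\alpha;n,\theta)\le\xi,\qquad
d(T_ny,T_{n'}y)\le L\zeta\quad(n,n'\in B,\ y\in C).
\end{equation}
The second estimate follows from \eqref{Res2}, in the case (L2) by summing over consecutive indices.

A cut after the last point $n$ of a block $B$ increases the sum of the values of $v$ by at most
$2\beta_n$. Moreover, $\beta_n\le\beta(B)/L+\sum_{j,j+1\in B}|\beta_{j+1}-\beta_j|$. So
$\sum_Bv(B)\le3v(I)+2K/L$. Putting
\[E(B)=\sup_\theta\sum_{n\in B}S_H(\alpha;n,\theta)+2Hv(B),\]
we get $\sum_BE(B)\le\xi+6H\zeta+4KH/L\le3\xi$. There are at most $2H$ integers $n$ for which
$[n;n+H-1]$ meets $B$ without being contained in it. For each of them
$S_H(\alpha\one_B;n,\theta)\le2\max_B\beta\le v(B)$. Hence
\begin{equation}\label{truncated}
\sup_\theta\sum_{n\in\Z}S_H(\alpha\one_B;n,\theta)\le E(B).
\end{equation}

Call $B$ good if $\alpha(B)>0$, $\beta(B)\le A\alpha(B)$ and $E(B)\le\eta\alpha(B)$. The sum of
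$\alpha(B)$ over the other blocks is at most $K/A+3\xi/\eta=\delta$, so they contribute at most
$\delta$ to the sum in \eqref{MR}.

Let $B=[a;b]$ be good. Define $z_n=T_nw_n$ for $n\in B$, and $z_{n+1}=T_az_n$ for $n\ge b$. If
$a\le n<b$, then \eqref{blocks} gives
\[
d(z_{n+1},T_az_n)\le d(T_{n+1}w_{n+1},T_aw_{n+1})+d(w_{n+1},z_n)\le L\zeta+\alpha_n\le\eta/H.
\]
By \eqref{truncated} and the definition of a good block, Proposition \ref{prop-bar} applies, after a
shift of indices, to $T=T_a$, $\mu=\alpha\one_B/\alpha(B)$ and $m=\beta\one_B/\alpha(B)$. With
\eqref{Res2} it gives $d(b_\mu,T_0b_\mu)\le6\Lambda/\sqrt q\le\delta$. By \eqref{var},
\[
\sum_{n\in B}\alpha_nd^2(u,T_nw_n)\ge\alpha(B)\,d^2(u,b_\mu)\ge\alpha(B)\,d^2(u,F_\delta).
\]
So the contribution of $B$ to the sum in \eqref{MR} is nonpositive.
\end{proof}

\section{Rates of metastability and strong convergence}\label{sec-meta}

Both the rates and the convergence theorem follow from the next estimate.

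\begin{proposition}\label{prop-trap}
Assume (A) and let $\Gamma$ be a rate of mean regularity. Let $\ell\in\N^*$, $R=\rho^\ell$,
$0<\delta\le R^2/2$, $N=\sigma_1(\Gamma(\delta)+4\ell+1)+1$ and $N^*\ge N$. If $u,p\in C$ satisfy
\eqref{approxsol} and $2\sum_{n\le N^*}d(p,T_np)\le R^2$, then
\[d(x_n,p)\le\frac{20R}{1-r}\qquad\text{for all }n\in[N;N^*].\]
\end{proposition}
\begin{proof}
Let $N_0=\Gamma(\delta)$, and let $N_1$ be least with $\alpha([N_0;N_1-1])\ge2\ell$. By (A),
$\alpha([N_0;N-1])\ge4\ell+1$, so $\alpha([N_1;N-1])\ge2\ell$. Since $1-\kappa\ge e^{-2\kappa}$, we have
$e^{-2\ell(1-r)}\le R^2$.

Let $(w_n)$ be given by \eqref{wn} and put $s_n=d^2(w_n,p)$. By \eqref{CN} and \eqref{lip},
$s_{n+1}\le(1-\alpha_n)s_n+\epsilon_n$, where
\[\epsilon_n=\alpha_n\big(d^2(u,p)-d^2(u,T_nw_n)\big)+\alpha_n^2+2d(p,T_np).\]
Split an interval $I\subseteq[N_0;N^*]$ into at most $1+\alpha(I)$ windows. By \eqref{MR} and
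\eqref{approxsol},
\[\epsilon(I)\le\delta(1+\alpha(I))+53R^2\alpha(I)+\delta\alpha(I)+R^2\le2R^2+54R^2\alpha(I).\]
Lemma \ref{lem-rec} gives $s_n\le57R^2$, hence $d(w_n,p)\le8R$, for $n\in[N_1;N^*]$. For these $n$ we have
$d(f(x_n),u)\le rd(x_n,w_n)+10R$, so \eqref{conv} yields
\[d(x_{n+1},w_{n+1})\le(1-(1-r)\alpha_n)\,d(x_n,w_n)+10R\alpha_n.\]
By Lemma \ref{lem-rec} again, $d(x_n,w_n)\le R^2+10R/(1-r)$ for $n\in[N;N^*]$. Add $d(w_n,p)\le8R$.
\end{proof}

In the theorems below, $C$ is again arbitrary and $K_z$ satisfies \eqref{Kz}.

\begin{theorem}\label{thm-meta}
Assume (A), (D), and either (E1) and (L1), or (E2) and (L2). Let $\Lambda^*:\N\to\N$ satisfy
$\Lambda^*(n)\ge\sum_{j\le n}\max\{2,\lambda_j/\lambda_0\}$. Then $(x_n)$ is Cauchy with rate of
metastability
\[\Omega(k,g)=\max\{N_i\mid i<Q^\ell\},\]
where $\kappa,\rho,Q$ are given by \eqref{constants}, $\Gamma$ is given by \eqref{Gamma}, and
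\begin{gather*}
\ell=\left\lceil\frac2{1-r}\ln\frac{80K_z(k+1)}{1-r}\right\rceil,\qquad
c=\frac{\kappa^2\rho^{2\ell}}8,\qquad t_0=1,\\
N_i=\sigma_1\big(\Gamma(ct_i)+4\ell+1\big)+1,\qquad t_{i+1}=\frac{ct_i}{\Lambda^*(N_i+g(N_i))}.
\end{gather*}
\end{theorem}
\begin{proof}
Normalize, put $R=\rho^\ell$, and take $i,u,p$ from Proposition \ref{prop-search}. Let $\delta=ct_i$ and
$N^*=N_i+g(N_i)$. Since $p\in F_{t_{i+1}}$, \eqref{Res2} gives
\[2\sum_{n\le N^*}d(p,T_np)\le2t_{i+1}\Lambda^*(N^*)\le2c\le R^2.\]
Theorem \ref{thm-mean} and Proposition \ref{prop-trap} now apply. In the original metric, for all
$m,n\in[N_i;N^*]$,
\[
d(x_m,x_n)\le\frac{80K_zR}{1-r}\le\frac{80K_ze^{-\kappa\ell}}{1-r}\le\frac1{k+1}.\qedhere
\]
\end{proof}

\begin{remark}
The rate $\Omega$ depends on $X$, $C$, $(T_n)$, $f$ and $x_0$ only through $r$ and $K_z$. It calls $g$ at
most
\[Q^\ell\le Q\left(\frac{80K_z(k+1)}{1-r}\right)^{2\ln Q/(1-r)}\]
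times, a polynomial bound in $K_z(k+1)$ for fixed $r$. For $r>0$, the rate of \cite[Theorem 5.4]{FL}
nests an iteration of length of order $k^2$ to a depth of order $\ln k$. The functions being iterated
are different, so we make no claim that $\Omega$ is smaller for each individual $g$.
\end{remark}

\begin{theorem}\label{thm-conv}
Assume (A), (D), and either (E1) and (L1), or (E2) and (L2). Then $(x_n)$ converges strongly to the
unique fixed point $p$ of $P_F\circ f$.
\end{theorem}
\begin{proof}
Normalize with $z=p$ and put $u=f(p)$. By Theorem \ref{thm-mean} there is a rate of mean regularity;
the rest of the proof uses only this fact and (A). Kirk's version of Browder's theorem \cite{Kir} states
that, for bounded $C$, $J_tu$ converges as $t\to0$ to the fixed point of $T_0$ nearest to $u$. This point
is $p$. Given $\ell$ and $R=\rho^\ell$, choose $t$ with $d^2(u,p)\le d^2(u,J_tu)+R^2$, and put
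$\delta=tR^2/2$. Then \eqref{approxsol} holds by Lemma \ref{lem-browder}. As $p\in F$, Proposition
\ref{prop-trap} applies for every $N^*\ge N$. So $\limsup_nd(x_n,p)\le20\rho^\ell/(1-r)$ for every $\ell$.
\end{proof}

\subsection{Necessity of (E1) and (E2)}

\begin{proposition}\label{prop-nec}
Let $\alpha_n\to0$, and suppose that (E1), respectively (E2), fails. Then there are a sequence
$(\lambda_n)\subseteq[1,3]$ satisfying (L1), respectively (L2), and rotations $T_n$ of the closed unit
disc in $\mathbb C$ satisfying \eqref{Res}, such that genVAM with $f\equiv1$ diverges.
\end{proposition}
\begin{proof}
There is $\eta\in(0,1]$ such that, for every $H$, the inequality in question fails on windows
arbitrarily far to the right. For $j\ge2$ choose such a window $I_j$ for $H=j^2$. Choose it so far out
that $I_j^+=[\min I_j;\max I_j+j^2-1]$ satisfies $\alpha(I_j^+)\le3$ and lies to the right of the
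previous such intervals. Put $\varepsilon=\eta/24$ and
\[
s_j(n,\theta)=\Big|\sum_{h<j^2}\alpha_{n+h}e^{\ii h\theta}\Big|,\qquad\text{so that}\qquad
\sum_{n\in I_j}\sup_\theta s_j(n,\theta)\le3j^2.
\]
We claim that there are $c>0$, $\theta^*$ with $|1-e^{\ii\theta^*}|\ge4\varepsilon$, and, for infinitely
many $j$, compact sets $\Theta_j\subseteq\Theta:=[\theta^*-\varepsilon/2,\theta^*+\varepsilon/2]$ such that
\begin{equation}\label{large}
\sum_{n\in I_j}\max_{\theta\in\Theta_j}s_j(n,\theta)\ge cj^2.
\end{equation}
If (E1) fails, the witnessing frequencies $\vartheta_j\in[0,2\pi]$ satisfy
$|1-e^{\ii\vartheta_j}|\ge\eta/3$. Pass to a subsequence with $\vartheta_j\to\theta^*$, and take
$\Theta_j=\{\vartheta_j\}$ and $c=\eta/2$. If (E2) fails, the frequencies with
$|1-e^{\ii\theta}|<4\varepsilon$ contribute at most $\eta/2$ to the sum in (E2). Cover the remaining
frequencies in $[0,2\pi]$ by finitely many real intervals of length $\varepsilon$ centred at such
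frequencies. By the pigeonhole principle, one of them serves as $\Theta_j=\Theta$ for infinitely many $j$.
This proves the claim.

Keep only those $j$ for which, in addition, $6/j\le c/2$ and $\pi/j\le\varepsilon/2$. For $n\in I_j$ put
\[\gamma_n=\max_{\theta\in\Theta_j}s_j(n,\theta)-2\alpha([n;n+j-1]).\]
By \eqref{large}, $\gamma(I_j)\ge cj^2-6j$. So the intersection $P_j$ of $I_j$ with some residue class
modulo $j^2$ satisfies $\gamma(P_j)\ge c/2$. The blocks $[n;n+j^2-1]$, $n\in P_j$, partition an interval
$U_j\subseteq I_j^+$.

We define angles $\theta_n$ recursively, starting from $\theta_{-1}=\theta^*$, and put
$\varphi_n=\theta_0+\dots+\theta_n$, $\varphi_{-1}=0$. Outside the blocks let $\theta_n=\theta_{n-1}$. For
the block starting at $n\in P_j$, let $\vartheta\in\Theta_j$ maximize $s_j(n,\cdot)$ on $\Theta_j$, and set
\[
\theta_{n+h}=\theta_{n-1}+\frac hj(\vartheta-\theta_{n-1})+\frac\zeta j\quad(0\le h<j),\qquad
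\theta_{n+h}=\vartheta\quad(j\le h<j^2).
\]
The sum $\sum_{j\le h<j^2}\alpha_{n+h}e^{-\ii\varphi_{n+h}}$ depends on $\zeta$ only through a factor
$e^{-\ii\zeta}$. Choose $\zeta\in[-\pi,\pi]$ to make it real and nonnegative. It is then at least
$s_j(n,\vartheta)-\alpha([n;n+j-1])$, so the sum over the whole block has real part at least $\gamma_n$.
Hence
\begin{equation}\label{resonance}
\Big|\sum_{n\in U_j}\alpha_ne^{-\ii\varphi_n}\Big|\ge c/2.
\end{equation}

Every block ends with an angle in $\Theta$. So $|\theta_n-\theta^*|\le\varepsilon$ and
$|1-e^{\ii\theta_n}|\ge3\varepsilon$ for all $n$. On $U_j$ we have
$|\theta_n-\theta_{n-1}|\le(\varepsilon+\pi)/j$, hence $\theta_n-\theta_{n-1}\to0$. In the case of (E1),
moreover, $\theta_n\to\theta^*$. Put $T_ny=e^{\ii\theta_n}y$ and
$\lambda_n=2+(\theta_n-\theta^*)/\varepsilon\in[1,3]$. Then $(\lambda_n)$ is as required, and \eqref{Res}
holds because
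\[
|e^{\ii\theta_n}-e^{\ii\theta_m}|\le\varepsilon|\lambda_n-\lambda_m|
\le3\varepsilon\left|1-\frac{\lambda_m}{\lambda_n}\right|.
\]
If $(x_n)$ converged, its limit would be $0$, since $\alpha_n\to0$ and
$|1-e^{\ii\theta_n}|\ge3\varepsilon$. Then $y_n=e^{-\ii\varphi_{n-1}}x_n$ would tend to $0$. But
$\alpha_ne^{-\ii\varphi_n}=y_{n+1}-y_n+\alpha_ny_n$ and $\alpha(U_j)\le3$, so summing over $U_j$
contradicts \eqref{resonance}.
\end{proof}

\begin{theorem}\label{thm-exact}
Let $(\alpha_n)\subseteq[0,1]$ be dominated, with $\sum\alpha_n=\infty$.
\begin{enumerate}
\item (E1) holds if and only if genVAM converges for all $X,C,f,x_0$ and all families $(T_n)$ with
$F\ne\emptyset$ that satisfy \eqref{Res} with $\lambda_n\to\lambda\in(0,\infty)$.
\item (E2) holds if and only if genVAM converges for all $X,C,f,x_0$ and all families $(T_n)$ with
$F\ne\emptyset$ that satisfy \eqref{Res} with $\lambda_{n+1}/\lambda_n\to1$ and $\inf_n\lambda_n>0$.
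\end{enumerate}
When these equivalent conditions hold, the limit is the fixed point of $P_F\circ f$, and Theorem
\ref{thm-meta} gives a rate of metastability.
\end{theorem}
\begin{proof}
Combine Theorem \ref{thm-conv} with Proposition \ref{prop-nec}.
\end{proof}

\subsection{Examples}

Let first $\alpha_n=1/(n+1)$. By Lemma \ref{lem-classical}, Theorems \ref{thm-meta} and \ref{thm-conv}
apply to every $(\lambda_n)$ satisfying (L2), for instance to $\lambda_n=2+\sin\sqrt n$ and to
$\lambda_n=n+1$. Neither sequence converges, and for both $\sum|1-\lambda_{n+1}/\lambda_n|=\infty$.

Both parts of (L2) are needed. Keep $\alpha_n=1/(n+1)$ and let $f\equiv1$. For $\lambda_n=1/(n+1)$ and
$T_ny=(1-\lambda_n)y$ on $[0,1]$, we get $x_n\to1/2\notin F$. For $0<\varepsilon\le1/2$, the rotations by
$\pi+(-1)^n\varepsilon$ satisfy \eqref{Res} with $\lambda_n=1+(-1)^n\varepsilon$, and
$|x_n|\to\sin(\varepsilon/2)$ although $F=\{0\}$.

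Next, let
\[\alpha_n=\frac{2+c_n}{3(n+1)},\qquad c_n\in[-1,1].\]
Then (A) holds, and (D) holds by Lemma \ref{lem-classical}. For fixed $H$ and $n\to\infty$, uniformly in
$\theta$,
\[3(n+1)S_H(\alpha;n,\theta)=S_H(c;n,\theta)+O(1/H)+o(1).\]
Every $[a;2a]$ is a window, and a window starting at $a\ge1$ is contained in $[a;Ma]$ for an absolute
constant $M$.

For $c_n=\cos n^2$, Weyl's inequality and the irrationality of $\pi$ give
$\sup_{n\in\N,\theta}S_H(c;n,\theta)\to0$ as $H\to\infty$. So (E2) holds. Here $|c_{n+1}-c_n|$ has
positive mean, by Weyl's equidistribution theorem, so the conditions of \cite{FL,Wit,Xu} all fail.

For $c_n=\cos n^{3/2}$, (E1) holds and (E2) fails. Indeed, put $\vartheta_n=\frac32\sqrt n$ and
$G_H(t)=|\frac1H\sum_{h<H}e^{\ii ht}|$. The sequence $(\vartheta_n)$ is equidistributed modulo $2\pi$, and
$G_H$ has mean at most $H^{-1/2}$. Since $c_{n+h}=\cos(n^{3/2}+h\vartheta_n)+o(1)$ for $h<H$,
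\begin{align*}
S_H(c;n,\theta)&\le G_H(\theta+\vartheta_n)+G_H(\theta-\vartheta_n)+o(1),\\
S_H(c;n,\vartheta_n)&\ge\tfrac12|1-e^{\ii\vartheta_n}|\,(1-G_H(2\vartheta_n))-o(1).
\end{align*}
The first estimate gives (E1). The second bounds the sums in (E2) over distant windows $[a;2a]$ from
below, uniformly for large $H$. The remaining $H$ are handled by the inequality
$\sup_\theta S_H(\alpha;n,\theta)\ge\alpha_n/H$. Thus the two criteria of Theorem \ref{thm-exact} are
different.

\section{Step sizes that are not dominated}\label{sec-dom}

The following theorem shows that (D) cannot be deleted from either part of Theorem \ref{thm-exact}.

\begin{theorem}\label{thm-sep}
There is a sequence $(\alpha_n)\subseteq[0,1]$ with $\alpha_n\to0$, satisfying (A) and (E2), such that the
Halpern iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$
\begin{enumerate}
\item converges for every nonexpansive self-mapping $T$, with a fixed point, of a closed convex subset of
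a Hilbert space, and all $u,x_0$ in that set;
\item diverges for some isometry $T$, with a fixed point, of a complete CAT(0) space, some $u$ and every
$x_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1: the step sizes.} For $j\ge1$ put $\varepsilon_j=2^{-j-1}$ and $L_j=400/\varepsilon_j^2$.
We choose finite sets $Z_j\subseteq\N^*$ with $|Z_j|\ge2$ recursively, so that:
\begin{itemize}
\item[(a)] the uniform probability measure $\mu_j$ on $Z_j$ satisfies
$\|\widehat{\Delta\mu_j}\|_\infty\le1/j$;
\item[(b)] if integers $c_s$ satisfy $0<\sum_{s\in Z_j}|c_s|\le L_j$, then
$\big|\sum_{s\in Z_j}c_ss\big|>B_j:=\sum_{i<j}L_i\max Z_i$.
\end{itemize}
To do so, take $m=\lceil\ln^2N\rceil$ independent uniform points of $[1;N]$. There are at most
$(2m+1)^{L_j}$ coefficient vectors in (b), and each violates the inequality with probability at most
$(2B_j+1)/N$. So, with probability tending to $1$ as $N\to\infty$, (b) holds and in particular the points
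are distinct. The Fourier transform of the empirical measure has expectation $u_N(\theta)$ with
$|1-e^{\ii\theta}||u_N(\theta)|\le2/N$. By Hoeffding's inequality, it is within $1/(4j)$ of $u_N$ at all
points $2\pi l/N^2$, except with probability at most $4N^2e^{-m/(64j^2)}\to0$. Both functions are
$N$-Lipschitz, so (a) follows for large $N$.

By (b), the sets $Z_j$ are disjoint, and for each $J$ the sums $s_1+\dots+s_J$ with $s_j\in Z_j$ are
distinct. So $\nu_J=\mu_1*\dots*\mu_J$ has all values at most $2^{-J}$. Put $n_1=0$,
$n_{J+1}=n_J+1+\max\operatorname{supp}\nu_J$, $U_J=[n_J;n_{J+1}-1]$, and
\[\alpha_n=\nu_J(n-n_J)\qquad(n\in U_J).\]
Then $\alpha_n\to0$ and $\alpha(U_J)=1$, so (A) holds.

To check (E2), consider the translation invariant seminorm
$\mathcal N_H(a)=\sum_{n\in\Z}\sup_\theta S_H(a;n,\theta)$. At most $H$ intervals $[n;n+H-1]$ contain
$Z_j$, and at most $2\max Z_j$ others meet it. For $J\ge j$, the measure $\nu_J$ is an average of translates
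of $\mu_j$. So (a) gives
\[\mathcal N_H(\nu_J)\le\mathcal N_H(\mu_j)\le\frac1j+\frac{4\max Z_j}H.\]
If a window $I$ is sufficiently far out, then $\alpha([\min I;\max I+H-1])\le3$, and this interval meets at
most five sets $U_J$, all with $J\ge j$. The sum in (E2) is then at most five times the last bound.
Choosing first $j$ and then $H$ large, we obtain (E2).\\[2mm]
\textbf{Step 2: the space.} Let $\mathcal H$ be a real Hilbert space with orthonormal basis consisting
of $e_0$ and $e_s$, $s\in\bigcup_jZ_j$. Put $w=20e_0$, and let $G$ be the additive group generated by the
vectors $sw+\varepsilon_je_s$, where $j\ge1$ and $s\in Z_j$. If an element of $G$ with coefficients $c_s$
has norm less than $20$, then $\sum_sc_ss=0$ and $\sum_{s\in Z_j}|c_s|\le\sum_{s\in Z_j}c_s^2\le L_j$ for
all $j$. If some coefficient were nonzero, this would contradict (b) for the largest $j$ involved. So all
nonzero elements of $G$ have norm at least $20$.

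Give $Y=\mathcal H/G$ the quotient metric, which is complete. The quotient map sends each open ball of
radius $5$ isometrically onto an open ball of radius $5$. Hence points of $Y$ at distance less than $\pi$
are joined by a geodesic, and geodesic triangles of perimeter less than $2\pi$ are Euclidean. So $Y$ is
CAT(1). Let $X$ be the Euclidean cone over $Y$, with apex $o$ and metric
\[d^2((t,y),(t',y'))=t^2+t'^2-2tt'\cos\min\{\pi,d_Y(y,y')\}.\]
The cone over a complete CAT(1) space is a complete CAT(0) space \cite[I.5.9, II.3.14]{BH}. Translation
by $w$ induces a bijective isometry $T$ of $X$. Since $w\notin G$, its only fixed point is $o$. Let $u=(1,G)$.
For $s\in Z_j$ we have $d(T^su,u)\le\varepsilon_j$, hence
\begin{equation}\label{near}
d(T^hu,u)\le\sum_j\varepsilon_j=\frac12\qquad(h\in\operatorname{supp}\nu_J).
\end{equation}
\textbf{Step 3: divergence.} The points $y_n=T^{-n}x_n$ satisfy
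$y_{n+1}=\alpha_nT^{-n-1}u+(1-\alpha_n)y_n$. Put $u_J=T^{-n_J-1}u$. By \eqref{conv} and \eqref{near},
\[d(y_{n+1},u_J)-\tfrac12\le(1-\alpha_n)\big(d(y_n,u_J)-\tfrac12\big)\qquad(n\in U_J).\]
A limit of $(x_n)$ would be fixed by $T$, hence equal to $o$. Then $d(y_{n_J},u_J)$ and
$d(y_{n_{J+1}},u_J)$ would both tend to $1$. As $\prod_{n\in U_J}(1-\alpha_n)\le1/e$, this would give
$1/2\le1/(2e)$. This proves the second assertion.\\[2mm]
\textbf{Step 4: Hilbert spaces.} Let $T_n=T$, $\lambda_n=1$, and normalize as in the proof of Theorem
\ref{thm-conv}. By that proof, it suffices to verify \eqref{MR} for all sufficiently distant windows
$I$. Given $\delta$, put $\eta=\delta^2/4$ and take $H=H(\eta)$ from (E2). Below, $o(1)$ refers to
$\min I\to\infty$ and is uniform in the point $u$ of \eqref{wn}.

The points $z_n=Tw_n$ satisfy $\|z_{n+1}-Tz_n\|\le\alpha_n$. So $D_h(n)=\|z_{n+h}-z_n\|^2\in[0,1]$
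satisfies $D_h(n+1)\le D_h(n)+2\alpha_n+2\alpha_{n+h}$. Hence, for every interval $I'$,
\[\sum_{n\in I'}|D_h(n+1)-D_h(n)|\le1+4\sum_{n\in I'}(\alpha_n+\alpha_{n+h}).\]
It follows that
\[
\omega_a=\alpha([a;a+H])+\sum_{h=1}^H\sum_{n=a}^{a+2H}|D_h(n+1)-D_h(n)|
\]
satisfies $\sum_{a\in I}\omega_a\le M_H$ for all windows $I$, with $M_H$ depending only on $H$.

Put $c_a=\alpha([a;a+H-1])/H$, and ignore the indices $a$ with $c_a=0$. Let
$\mu=\mu^a=\alpha\one_{[a;a+H-1]}/(Hc_a)$ and $b_h=b_{\tau^h\mu}=\sum_n\mu(n)z_{n+h}$. We have
\begin{align*}
V_{\tau^h\mu}&=\tfrac12\sum_{n,n'}\mu(n)\mu(n')\|z_{n+h}-z_{n'+h}\|^2,\\
\|b_{h+1}-b_h\|^2&=-\tfrac12\sum_{n,n'}\Delta\mu(n)\Delta\mu(n')\|z_{n+h}-z_{n'+h}\|^2.
\end{align*}
For $h\in[0;H]$, each of these differs from its value at $h=0$ by at most $2\omega_a$. Parseval's
identity, applied to the vectors $z_n-z_a$ with $n\in[a;a+2H-1]$, gives
$\sum_{h<H}\|b_{h+1}-b_h\|^2\le2H\|\widehat{\Delta\mu}\|_\infty^2$. Hence
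$\|b_1-b_0\|^2\le2\|\widehat{\Delta\mu}\|_\infty^2+2\omega_a$. By \eqref{var} and \eqref{lip},
$\|Tb_0-b_1\|^2\le V_\mu-V_{\tau\mu}+2\omega_a\le4\omega_a$. Therefore
\[\|b_{\mu^a}-Tb_{\mu^a}\|\le2\|\widehat{\Delta\mu^a}\|_\infty+4\sqrt{\omega_a}.\]
Now $c_a\|\widehat{\Delta\mu^a}\|_\infty=\sup_\theta S_H(\alpha;a,\theta)$, while
$\sum_{a\in I}c_a\le2+o(1)$ and $\sum_{a\in I}c_a\omega_a\le M_H\max_{a\in I}c_a=o(1)$. By (E2) and the
Cauchy--Schwarz inequality,
\[\sum_{a\in I}c_a\|b_{\mu^a}-Tb_{\mu^a}\|\le2\eta+o(1).\]
So the indices $a\in I$ with $b_{\mu^a}\notin F_\delta$ have total weight $\sum c_a\le\delta/2+o(1)$. For
the other indices, $\phi_{\mu^a}(u)\ge d^2(u,F_\delta)$ by \eqref{var}. Finally,
$\|\sum_{a\in I}c_a\mu^a-\alpha\one_I\|_1=o(1)$, since the two functions differ at no more than $2H$ points
$n$, by at most $\alpha_n$ at each. So the sum in \eqref{MR} is at most $\delta/2+o(1)$, which proves the
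first assertion.
\end{proof}

\end{document}
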